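# Inverse optimal value problem on minimum spanning tree with a prescribed subnetwork under unit $l_\infty$ norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the following problem. Given a weighted network on $n$ vertices, a connected spanning subnetwork $H$ and a value $K$, change the weights as little as possible under unit $l_\infty$ norm so that some minimum spanning tree lies in $H$ and has weight $K$. Closed formulas are known when $H$ is a tree and when $H$ is the whole network. Let $k$ be the number of edges outside $H$. We prove that the problem is strongly NP-hard already for $k=1$. For $k=O(\log n)$ we give a polynomial time algorithm with approximation ratio $1+o(1)$. This cannot be extended to $k\le n^{\varepsilon}$ unless P = NP, nor to $k\le(\log n)^{1+\varepsilon}$ unless 3-SAT with $N$ clauses is solvable in time $2^{O(N^{1-\beta})}$ for some $\beta>0$. For arbitrary $k$ we obtain ratio $5/2$. In contrast, the best ratio of a deterministic polynomial time algorithm for matroids given by an independence oracle is exactly $3$, even for $k=1$.

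**Keywords** Minimum spanning tree · $l_\infty$ norm · Inverse optimal value problem · Forbidden edges · Approximation scheme

## 1 Introduction

An inverse spanning tree problem may prescribe the optimal tree, the optimal value, or both. Let $G=(V,E,\boldsymbol w)$ be a connected undirected network with $n\ge2$ vertices, $m$ edges and rational weights. Denote by $\Gamma$ the set of its spanning trees, and put $r=n-1$.

Zhang, Guan and Zhang [19] stated two inverse optimal value problems on minimum spanning tree (**MST**) under unit $l_\infty$ norm. In the first, a given tree $T^0$ must become an MST of weight $K$. They solved it in $O(mn)$ time. In the second, no tree is given and only the MST weight must become $K$. They observed that a uniform shift solves it. We ask what happens between these two models.

Let $H\subseteq E$ be such that $(V,H)$ is connected. We call the edges of $F=E\setminus H$ *forbidden* and put $k=|F|$. Given a rational number $K$, the problem with a prescribed subnetwork (denoted by $\mathbf{SIOVMST}_\infty$) asks for a vector $\bar{\boldsymbol w}\in\mathbb R^E$ such that

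(1) some MST of $G$ under $\bar{\boldsymbol w}$ is contained in $H$;

(2) this tree has weight $K$ under $\bar{\boldsymbol w}$;

(3) the largest change of a weight is as small as possible.

Its mathematical model is

$$
\begin{aligned}
\lambda^*=\min_{\bar{\boldsymbol w}}\ &\max_{e\in E}|\bar w_e-w_e|\\
\text{s.t. }\ &\min_{T\in\Gamma,\ T\subseteq H}\bar{\boldsymbol w}(T)=K,\\
&\bar{\boldsymbol w}(T)\ge K,\qquad \forall T\in\Gamma .
\end{aligned}\tag{1.1}
$$

The two models of [19] are the cases $H=T^0$ and $H=E$. The intermediate cases arise in the application of [19], where confidential messages are sent along a spanning tree. An enterprise may know that a few links must be avoided, and yet have no preference among the trees that avoid them.

For a prescribed tree, polynomial time algorithms have since been found with lower bounds on the weights [18], under bottleneck Hamming distance [17], and with bounds under weighted $l_\infty$ norm [15]. Frederickson and Solis-Oba [11] studied raising the MST weight at linear cost when no tree is prescribed.

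Problems that prescribe part of the solution but no value are called partial inverse problems; see for example Cai et al. [6]. The work closest to ours is that of Bérczi, Mendoza-Cadena and Soto [3]. They showed that the problem with conditions (1) and (3) alone is polynomially solvable for all matroids, and that its $l_1$ version is NP-hard for spanning trees. Thus (1.1) is easy once either (1) or (2) is dropped. Also related is the Stackelberg MST game of Cardinal et al. [7], in which a leader prices her edges to maximize her revenue from an MST. That game is APX-hard, but it has no initial prices to stay close to, and its tree may use any edge.

We show that the two conditions together behave differently. Our results are as follows, where $\varepsilon>0$ is any constant and $\gamma_0>0$ is an absolute constant.

| Instances | Result |
|---|---|
| $k=1$ | strongly NP-hard (Theorem 13) |
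| $k=O(\log n)$ | ratio $1+o(1)$ in polynomial time (Corollary 11) |
| $k\le(\log n)^{1+\varepsilon}$ | no ratio $1+\gamma_0$ in polynomial time, unless 3-SAT with $N$ clauses is solvable in time $2^{O(N^{1-\beta})}$ for some $\beta>0$ (Theorem 14) |
| $k\le n^{\varepsilon}$ | ratio $1+\gamma_0$ is NP-hard (Theorem 14) |
| arbitrary $k$ | ratio $5/2$ in polynomial time (Theorem 12) |
| oracle matroids, even with $k=1$ | the best deterministic polynomial time ratio is $3$ (Theorem 15) |

The main result is the approximation scheme. The difficulty is that the effect of lowering a path on the MST weight is not a sum over the edges of the path. We show that, in a suitable near-optimal solution, almost all of this non-additivity is confined to short stretches that can be enumerated.

Section 2 gives a formula for $\lambda^*$. Section 3 contains the algorithms and Section 4 the lower bounds. Section 5 works through an example, and Section 6 lists open questions.

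## 2 Properties of an optimal solution of the problem $\mathbf{SIOVMST}_\infty$

In this section we express $\lambda^*$ through a function that does not depend on $K$.

For $\boldsymbol x\in\mathbb R^H$, let $\mu(\boldsymbol x)$ be the MST weight of $(V,H)$ under $\boldsymbol x$. Vectors on $E$ are restricted to $H$ when necessary. The function $\mu$ is nondecreasing, and lowering one coordinate by $t$ lowers $\mu$ by at most $t$.

Let $c_{\boldsymbol x}(\theta)$ be the number of components of $(V,\{e\in H\mid x_e\le\theta\})$. Two vertices in the same component are *$\theta$-joined under $\boldsymbol x$*. For a spanning tree $T\subseteq H$ and $f\in F$, let $T[f]$ be the path of $T$ between the ends of $f$.

The following facts are standard consequences of Kruskal's algorithm and the path optimality conditions.

**Lemma 1** (see [2])

(i) *If $T$ is an MST of $(V,H)$ under $\boldsymbol x$, then two vertices are $\theta$-joined under $\boldsymbol x$ if and only if $x_e\le\theta$ on the path of $T$ between them.*

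(ii) *$H$ contains an MST of $G$ under $\bar{\boldsymbol w}$ if and only if the ends of each $f\in F$ are $\bar w_f$-joined under $\bar{\boldsymbol w}$.*

By (i), an MST under $\boldsymbol x$ has exactly $n-c_{\boldsymbol x}(\theta)$ edges of weight at most $\theta$. Hence

$$
\mu(\boldsymbol y)-\mu(\boldsymbol x)=\int_{-\infty}^{\infty}\big(c_{\boldsymbol y}(\theta)-c_{\boldsymbol x}(\theta)\big)\,d\theta .\tag{2.1}
$$

For $t\ge0$, call $\boldsymbol x\in\mathbb R^H$ a *$t$-reduction* if

- $w_e-t\le x_e\le w_e$ for all $e\in H$, and
- the ends of each $f\in F$ are $w_f$-joined under $\boldsymbol x$.

The *loss* of a vector $\boldsymbol x$ is $\ell(\boldsymbol x)=\mu(\boldsymbol w)-\mu(\boldsymbol x)$.

Let $\delta$ be the least $t\ge0$ such that the ends of each $f\in F$ are $(w_f+t)$-joined under $\boldsymbol w$. A $t$-reduction exists if and only if $t\ge\delta$. In that case the uniformly shifted vector $\boldsymbol w-t$ is one, with loss $rt$. Define

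$$
\mathcal T=\big(\{0\}\cup\{w_e-w_f\mid e\in H,\ f\in F\}\big)\cap[\delta,\infty).
$$

For a spanning tree $T\subseteq H$, define

$$
x^T_e=\min\big(\{w_e\}\cup\{w_f\mid f\in F,\ e\in T[f]\}\big),\qquad e\in H.
$$

Vectors of this form are used for a fixed tree in [19], and a similar rule gives the prices in [7].

**Lemma 2** *Let $\boldsymbol x$ be a $t$-reduction and $T$ an MST of $(V,H)$ under $\boldsymbol x$. Then $\boldsymbol x\le\boldsymbol x^T\le\boldsymbol w$, and $\boldsymbol x^T$ is a $t'$-reduction for some $t'\in\mathcal T$ with $t'\le t$.*

**Proof** By Lemma 1(i), $x_e\le w_f$ whenever $e\in T[f]$. So $\boldsymbol x\le\boldsymbol x^T$. The path $T[f]$ shows that the ends of $f$ are $w_f$-joined under $\boldsymbol x^T$. Take $t'=\max_{e\in H}(w_e-x^T_e)$. □

Thus, for $t\ge\delta$, the minimum loss $L(t)$ of a $t$-reduction exists and is attained by some $\boldsymbol x^T$. Put

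$$
\lambda_1=\frac{\mu(\boldsymbol w)-K}{r}.
$$

**Theorem 3** *From a $t$-reduction $\boldsymbol x$ one can compute in polynomial time a feasible solution of* (1.1) *with objective value at most $\max\{t/2,\ \lambda_1,\ \ell(\boldsymbol x)/r-\lambda_1\}$. Moreover,*

$$
\lambda^*=\min_{t\in\mathcal T}\ \max\Big\{\frac t2,\ \lambda_1,\ \frac{L(t)}r-\lambda_1\Big\}.\tag{2.2}
$$

**Proof** Let $\lambda$ be the maximum in the first statement. Start with $\bar w_e=x_e+\lambda$ on $H$ and $\bar w_f=w_f+\lambda$ on $F$. Since $t\le2\lambda$, each weight is within $\lambda$ of its original value.

Now lower the edges $e\in H$, one at a time, to $w_e-\lambda$. The condition of Lemma 1(ii) holds throughout. The value $\mu(\bar{\boldsymbol w})$ moves continuously from $\mu(\boldsymbol w)-\ell(\boldsymbol x)+r\lambda\ge K$ to $\mu(\boldsymbol w)-r\lambda\le K$, and we stop when it equals $K$. As a function of one weight $y$, it has the form $\min\{\alpha,\alpha'+y\}$, possibly with $\alpha=\infty$. So the stopping point is found by $O(m)$ MST computations. This proves the first statement and "$\le$" in (2.2).

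Conversely, let $\bar{\boldsymbol w}$ be feasible with objective value $\lambda$, and put $\boldsymbol x=\bar{\boldsymbol w}-\lambda$ on $H$. Since $\bar w_f-\lambda\le w_f$, Lemma 1(ii) shows that $\boldsymbol x$ is a $2\lambda$-reduction. Its loss is $\mu(\boldsymbol w)-K+r\lambda=r(\lambda_1+\lambda)$. By Lemma 2, some $t\in\mathcal T$ satisfies $t\le2\lambda$ and $L(t)/r-\lambda_1\le\lambda$. Finally, $K=\mu(\bar{\boldsymbol w})\ge\mu(\boldsymbol w)-r\lambda$ gives $\lambda_1\le\lambda$. □

If $H$ is a tree, then $L$ is constant and (2.2) is the value $\max\{\delta/2,\lambda_1,\lambda_2\}$ found in [19]. In general, it suffices to approximate $L(t)$ additively.

**Corollary 4** *Let $\eta\ge0$. Given, for each $t\in\mathcal T$, a $t$-reduction with loss at most $L(t)+\eta rt$, one can compute in polynomial time a feasible solution with value at most $(1+2\eta)\lambda^*$. In particular, the vectors $\boldsymbol w-t$ give ratio $3$.*

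**Proof** A minimizer $t$ of (2.2) satisfies $t\le2\lambda^*$. For this $t$, Theorem 3 gives a solution with value at most $\lambda^*+\eta t$. □

## 3 Algorithms for the problem $\mathbf{SIOVMST}_\infty$

We first treat the case of few forbidden edges and then the general case. If $0\in\mathcal T$, then $\boldsymbol w$ is an optimal $0$-reduction. So we fix $t\in\mathcal T$ with $t>0$, which implies $k\ge1$.

A *$\theta$-cluster* is a maximal set of vertices that are $\theta$-joined under $\boldsymbol w$. For $a\in\mathbb R$, let $H^a$ be the simple graph whose *nodes* are the $a$-clusters. Two nodes are adjacent if some edge of $H$ with weight at most $a+t$ joins them.

### 3.1 An approximation scheme when few edges are forbidden

The plan is to cut a near-optimal solution into short pieces, price each piece separately, and assemble pieces by the recursion of Dreyfus and Wagner [10]. Cutting into pieces of bounded size is familiar from restricted Steiner trees [5]. Here we must also show that separate pricing is accurate and that few pieces need to be considered.

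Fix an integer $q\ge2$ and put

$$
W=2q(q+1)+1,\qquad B=qW,\qquad \Delta=qW^2 .
$$

A $\theta$-cluster is *small* if it is a union of at most $q$ of the $(\theta-t)$-clusters, and *large* otherwise. The number $\mathrm{big}(\theta)$ of large $\theta$-clusters satisfies $q\cdot\mathrm{big}(\theta)\le c_{\boldsymbol w}(\theta-t)-c_{\boldsymbol w}(\theta)$. Applying (2.1) to $\boldsymbol w+t$ and $\boldsymbol w$ gives

$$
\int \mathrm{big}(\theta)\,d\theta\le rt/q.\tag{3.1}
$$

Suppose $a\le\theta<a+t$. Then a small $\theta$-cluster is a union of at most $q$ nodes of $H^a$, and these induce a connected subgraph. Therefore

$$
\text{two nodes of $H^a$ in the same small $\theta$-cluster are at distance less than $q$.}\tag{3.2}
$$

For $a\in\{w_f\mid f\in F\}$, a *route of level $a$* is a path $R$ in $H^a$, possibly a single node. To *open* $R$ in a vector $\boldsymbol x$, choose for each edge of $R$ a corresponding $e\in H$ with $w_e\le a+t$, and replace $x_e$ by $\min\{x_e,a\}$. If $\boldsymbol w-t\le\boldsymbol x\le\boldsymbol w$, then opening preserves these bounds and makes all vertices in the nodes of $R$ $a$-joined.

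Let $\sigma_\theta(R)$ be the number of small $\theta$-clusters that contain a node of $R$, and define

$$
\mathrm{cost}(R)=\int_a^{a+t}\sigma_\theta(R)\,d\theta .
$$

**Lemma 5** *If $\boldsymbol x$ is obtained from $\boldsymbol w$ by opening a finite family $\mathcal R$ of routes, then*

$$\ell(\boldsymbol x)\le\sum_{R\in\mathcal R}\mathrm{cost}(R)+rt/q.$$

**Proof** Fix $\theta$, and call a route of level $a$ active if $a\le\theta<a+t$. An edge with $x_e\le\theta<w_e$ was lowered by an active route. Hence a $\theta$-cluster containing no node of an active route is still a component under $\boldsymbol x$ at threshold $\theta$. It follows that

$$
c_{\boldsymbol w}(\theta)-c_{\boldsymbol x}(\theta)\le\mathrm{big}(\theta)+\sum_{R\text{ active}}\sigma_\theta(R).
$$

Integrate, and use (2.1) and (3.1). □

A route is *basic* if it has at most $B$ edges and its interior nodes have degree at most $\Delta$ in $H^a$. For $u,v\in V$, consider sequences of basic routes of level $a$ that lead from the $a$-cluster of $u$ to that of $v$, each starting where the previous one ends. Let $d_a(u,v)$ be the least total cost of such a sequence. It is $0$ if the two clusters coincide, and $\infty$ if no sequence exists. We also put $d_\infty\equiv0$.

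Each $f\in F$ has two *terminals*, one placed at each end. Let $Z$ be the set of these $2k$ terminals; several may be placed at one vertex. For $S\subseteq Z$, let

$$
a(S)=\min\{w_f\mid S\text{ contains exactly one terminal of }f\},\qquad\min\emptyset=\infty .
$$

For $z\in Z$, $v\in V$ and $|S|\ge2$, define

$$
\begin{aligned}
D(\{z\},v)&=d_{a(\{z\})}(z,v),\\
D(S,v)&=\min_{u\in V,\ \emptyset\ne S'\subsetneq S}\big\{D(S',u)+D(S\setminus S',u)+d_{a(S)}(u,v)\big\}.
\end{aligned}\tag{3.3}
$$

Fix a vertex $v_0$ that carries a terminal.

---

**Algorithm 1**

**Input:** $G$, $H$, $K$ and an integer $q\ge2$.

**Output:** A feasible solution of (1.1).

1. If $0\in\mathcal T$, let $\boldsymbol x^{(0)}:=\boldsymbol w$.
2. For each $t\in\mathcal T$ with $t>0$:
   - (a) list all basic routes with their costs, and compute the functions $d_a$;
   - (b) compute $D(Z,v_0)$ by (3.3);
   - (c) obtain $\boldsymbol x^{(t)}$ from $\boldsymbol w$ by opening all routes used in an optimal unfolding of $D(Z,v_0)$.
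3. Apply Theorem 3 to each $\boldsymbol x^{(t)}$ and output the best solution.

---

To bound $D(Z,v_0)$, we choose a $t$-reduction $\hat{\boldsymbol x}$ that minimizes the penalized loss

$$
\Phi(\boldsymbol x)=\ell(\boldsymbol x)+\frac tq\,\big|\{e\in H\mid x_e<w_e\}\big| .
$$

By Lemma 2, the minimum exists and we may take $\hat{\boldsymbol x}=\boldsymbol x^T$ for a spanning tree $T\subseteq H$. Since $L(t)$ is attained by a vector that lowers at most $r$ edges,

$$
\ell(\hat{\boldsymbol x})\le L(t)+rt/q.\tag{3.4}
$$

Let $T'$ be the minimal subtree of $T$ containing all terminals. A *key vertex* is one that carries a terminal or has degree at least three in $T'$. There are fewer than $4k$ key vertices. They divide $T'$ into fewer than $4k$ edge-disjoint paths, which we call *segments*.

All edges of a segment $P$ split $Z$ into the same two sets $S$ and $Z\setminus S$. The *level* of $P$ is $a_P=a(S)=a(Z\setminus S)$. We have $\hat x_e=\min\{w_e,a_P\}$ on $P$, and each $T[f]$ is a union of segments of level at most $w_f$. Until the proof of Lemma 9, only segments of finite level are considered.

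Let $P$ have level $a$. All its edges have weight at most $a+t$, because $\hat{\boldsymbol x}\ge\boldsymbol w-t$. Let $e_1,\dots,e_\nu$ be its edges of weight greater than $a$, in order. Deleting them leaves $\nu+1$ subpaths, which lie in $a$-clusters $X_0,\dots,X_\nu$.

We say that $X_i$ is *near* a segment $Q$ if $Q\ne P$, $a_Q\le a$, and $X_i$ is within distance $q$ in $H^a$ of a node containing a vertex of $Q$.

**Lemma 6** *Let $0\le i<j\le\nu$.*

(a) *If $X_i$ and $X_j$ are at distance $h$ in $H^a$, then $j-i\le(q+1)h$. In particular, $X_0,\dots,X_\nu$ are distinct and form a route $R_P$.*

(b) *If $X_i$ and $X_j$ are near the same segment $Q$, then $j-i<W$.*

**Proof** In $\hat{\boldsymbol x}$, restore the original weights of $e_{i+1},\dots,e_j$. In case (a), then open a shortest route of level $a$ from $X_i$ to $X_j$. In case (b), open two routes of level $a$ from $X_i$ and $X_j$ to nodes meeting $Q$, with $h\le2q$ edges in total. Call the resulting vector $\boldsymbol x'$.

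No edge outside $P$ has been raised. So the vertices of every other segment are still joined at its level, and in case (b) the vertices of $Q$ are $a$-joined. In both cases $X_i$ and $X_j$ are therefore $a$-joined under $\boldsymbol x'$, and so are the two ends of $P$. Since each $T[f]$ is a union of segments of level at most $w_f$, the vector $\boldsymbol x'$ is a $t$-reduction.

The loss has increased by at most $ht$, and the number of lowered edges by at most $h-(j-i)$. The minimality of $\Phi(\hat{\boldsymbol x})$ gives

$$
0\le ht+\frac tq\big(h-(j-i)\big).
$$

Thus $j-i\le(q+1)h$, which in case (b) is at most $W-1$. □

A *position* is a pair $(P,X)$, where $X$ is a node of $R_P$. It is *exposed* if $X$ is near some segment. By Lemma 6(b), there are at most $16k^2W$ exposed positions.

**Lemma 7** $\displaystyle\sum_P\mathrm{cost}(R_P)\le\ell(\hat{\boldsymbol x})+(4k+16k^2W)t$.

**Proof** Fix $\theta$, and call $P$ active if $a_P\le\theta<a_P+t$. Let $A(\theta)$ be the number of active segments, $I(\theta)$ the number of exposed positions on them, and $M(\theta)$ the number of $\theta$-clusters they meet. The vertices of an active segment are $\theta$-joined under $\hat{\boldsymbol x}$. So these $M(\theta)$ clusters lie in at most $A(\theta)$ components, and

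$$
M(\theta)\le c_{\boldsymbol w}(\theta)-c_{\hat{\boldsymbol x}}(\theta)+A(\theta).
$$

The sum $\sum_{P\text{ active}}\sigma_\theta(R_P)$ counts the pairs $(P,C)$ in which $C$ is a small $\theta$-cluster met by the active segment $P$. For each such $C$, choose an active segment $Q$ of least level that meets it. Any other active $P$ meeting $C$ has a node $X\subseteq C$ on its route, and $X$ is near $Q$ by (3.2). Different pairs $(P,C)$ give different positions $(P,X)$. Hence

$$
\sum_{P\text{ active}}\sigma_\theta(R_P)\le M(\theta)+I(\theta)\le c_{\boldsymbol w}(\theta)-c_{\hat{\boldsymbol x}}(\theta)+A(\theta)+I(\theta).
$$

Each segment is active on an interval of length $t$, so integration proves the lemma. □

**Lemma 8** *There are at most $Wn/\Delta+16k^2W$ positions $(P,X)$ such that $X$ has degree greater than $\Delta$ in $H^{a_P}$.*

**Proof** Let each such position that is not exposed *charge* all vertices lying in the neighbours of $X$ in $H^{a_P}$. It charges more than $\Delta$ vertices. It suffices to show that each vertex $v$ is charged at most $W$ times.

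Suppose that $v$ is charged by $(P,X)$ and $(Q,X')$, where $Q\ne P$ and $a_Q\le a_P=a$. Let $Y$ and $Y'$ be the $a$-clusters containing $v$ and $X'$, respectively. Then $Y$ is adjacent to $X$ in $H^a$, and $Y'$ contains a vertex of $Q$. An edge of weight at most $a_Q+t\le a+t$ joins $X'$ to the $a_Q$-cluster of $v$. So $Y$ and $Y'$ are equal or adjacent in $H^a$. Thus $X$ is within distance $2\le q$ of $Y'$ and $(P,X)$ is exposed, a contradiction.

All positions charging $v$ therefore lie on one segment, and their nodes are pairwise at distance at most two. By Lemma 6(a), there are at most $2(q+1)+1\le W$ of them. □

**Lemma 9** $D(Z,v_0)\le L(t)+4rt/q+18k^2W^2t$.

**Proof** Cut each route $R_P$ at every interior node $X_c$ whose index is divisible by $B$ or whose degree exceeds $\Delta$. The pieces are basic routes. The routes $R_P$ have at most $r$ edges in total. So by Lemma 8 the number of cuts is at most $r/B+Wn/\Delta+16k^2W$.

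Make the cuts one at a time, and let $a_P\le\theta<a_P+t$. A cut at $X_c$ increases the sum of the values $\sigma_\theta$ by the number of small $\theta$-clusters that contain a node of each of the two new pieces. Such a cluster contains nodes $X_i,X_j$ with $i\le c\le j$. By (3.2) and Lemma 6(a), $j-i<W$. So it contains a node $X_i$ with $c-W<i\le c$, and there are at most $W$ such clusters. Each cut therefore increases the total cost by at most $Wt$. As $n\le2r$, all cuts together add at most $3rt/q+16k^2W^2t$.

Let $u_P,v_P$ be the ends of $P$. We combine this bound with Lemma 7 and (3.4). Since $W\ge13$, we have $4k+16k^2W\le2k^2W^2$, and so

$$
\sum_P d_{a_P}(u_P,v_P)\le L(t)+4rt/q+18k^2W^2t.\tag{3.5}
$$

Segments of infinite level can be included in this sum, as they contribute zero.

It remains to bound $D(Z,v_0)$ by the left side of (3.5). Root $T'$ at $v_0$. For a key vertex $u\ne v_0$, let $Z_u$ be the set of terminals at or below $u$, and let $u'$ be the next key vertex above $u$. The segment from $u$ to $u'$ has level $a(Z_u)$. We claim that $D(Z_u,u')$ is at most the sum of the terms of (3.5) for this segment and all segments below $u$.

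If $|Z_u|=1$, then $u$ is a leaf and the claim is the first line of (3.3). Otherwise, split $Z_u$ into the single terminals placed at $u$ and the sets $Z_y$ with $y'=u$. There are at least two parts, since $u$ is a key vertex. Merge them successively at $u$ by the second line of (3.3). Because $d_a(u,u)=0$, only the last merge adds a term, namely $d_{a(Z_u)}(u,u')$. The claim follows by induction, and the same merging at $v_0$ completes the proof. □

**Theorem 10** *Algorithm 1 outputs a feasible solution of* (1.1) *with objective value at most*

$$
\Big(1+\frac{10}q+\frac{36k^2W^2}{n-1}\Big)\lambda^*,\qquad W=2q^2+2q+1 .
$$

*It uses $\big(9^k+2^{O(q^3\log q)}\big)m^{O(1)}$ arithmetic operations.*

**Proof** By Lemma 9, $D(Z,v_0)$ is finite. We check that $\boldsymbol x^{(t)}$ is a $t$-reduction. The unfolding of (3.3) is a binary tree of states $(S,v)$, whose leaves correspond to the terminals. Let $z,z'$ be the terminals of $f\in F$, and let $u$ be the merging vertex of the lowest state containing both.

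Each lower state $(S,v)$ with $z\in S$ has $z'\notin S$, and so $a(S)\le w_f$. The routes opened for these states make $z$ and $u$ $w_f$-joined. The same holds for $z'$ and $u$. Hence $\boldsymbol x^{(t)}$ is a $t$-reduction.

Lemmas 5 and 9 give $\ell(\boldsymbol x^{(t)})\le L(t)+5rt/q+18k^2W^2t$. The ratio now follows from Corollary 4.

There are $O(m^2)$ values of $t$ and at most $k$ levels. For each pair, there are at most $2mB\Delta^B=2^{O(q^3\log q)}m$ basic routes with at least one edge. Each cost is the integral of a step function whose breakpoints are among the numbers $w_e$ and $w_e+t$. The functions $d_a$ are then obtained by shortest path computations. Finally, (3.3) takes $3^{2k}m^{O(1)}$ operations. □

**Corollary 11** *If $k=O(\log n)$, then* (1.1) *can be approximated within $1+O((\log n)^{-1/4})$ in polynomial time. In particular, it has a polynomial time approximation scheme on such instances.*

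**Proof** Take $q=1+\lceil(\log n)^{1/4}\rceil$. Then $q^3\log q=o(\log n)$ and $k^2W^2=O(\log^3n)$. For fixed $\varepsilon>0$, the ratio exceeds $1+\varepsilon$ only for bounded $n$. Those instances are solved exactly by applying Theorem 3 to all vectors $\boldsymbol x^T$. □

### 3.2 A 5/2-approximation algorithm for arbitrary $k$

We use the algorithm of Agrawal, Klein and Ravi [1]. Given pairs of nodes in a graph, it finds in polynomial time a forest connecting each pair, with at most twice the minimum number of edges. We combine it with a rounding of the levels, as is done for priority Steiner trees in [8]. Our grid is arithmetic rather than geometric.

**Theorem 12** *The problem* (1.1) *has a polynomial time $5/2$-approximation algorithm.*

**Proof** Scale the data so that the weights are integers, and fix $t\in\mathcal T$ with $t>0$. Let $s(\theta)$ be the least number of edges of $H^\theta$ that connect the clusters of the two ends of every $f\in F$ with $w_f\le\theta$.

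For a $t$-reduction $\boldsymbol x$, the edges with $x_e\le\theta<w_e$ have $w_e\le\theta+t$. A spanning forest of their images in $H^\theta$ has $c_{\boldsymbol w}(\theta)-c_{\boldsymbol x}(\theta)$ edges and connects all these pairs. So (2.1) gives

$$
\sum_{\theta\in\mathbb Z}s(\theta)\le L(t).\tag{3.6}
$$

For a residue $\rho$ modulo $t$, divide $\mathbb Z$ into blocks $\{b,\dots,b+t-1\}$ with $b\equiv\rho$. Let $y_e$ be the first element of the block containing $w_e$. For each block that contains some $w_f$, put $\theta=b+t-1$ and find a forest in $H^\theta$ with at most $2s(\theta)$ edges that connects the pairs above. The corresponding edges of $H$ have weights in the next block. Lower them in $\boldsymbol y$ from $b+t$ to $b$, and call the final vector $\boldsymbol x$.

No weight has dropped by more than $2t$. If $w_f$ lies in the block starting at $b$, then the ends of $f$ are $b$-joined under $\boldsymbol x$. Hence $\boldsymbol x$ is a $2t$-reduction.

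Let $T$ be an MST of $(V,H)$ under $\boldsymbol w$. It is also an MST under $\boldsymbol y$, since the rounding is monotone. Therefore

$$
\ell(\boldsymbol x)\le\Psi(\rho):=\sum_{e\in T}(w_e-y_e)+2t\sum_{b\equiv\rho}s(b+t-1).
$$

By (3.6), the average of $\Psi$ over the $t$ residues is at most $rt/2+2L(t)$.

If no edge of $G$ has weight congruent to $\rho$, then passing to $\rho+1$ decreases the first sum and leaves the second unchanged. So $\Psi$ is minimized at the residue of some weight, and it suffices to try at most $m$ residues. Trying also $\boldsymbol w-t$, we obtain a $2t$-reduction with loss at most

$$
\min\{rt,\ rt/2+2L(t)\}\le L(t)+\tfrac34rt .
$$

Do this for every $t\in\mathcal T$, using $\boldsymbol w$ when $t=0$, and apply Theorem 3. A minimizer $t$ of (2.2) has $t\le2\lambda^*$. It yields a solution with value at most $\max\{t,\ \lambda_1,\ \lambda^*+\frac34t\}\le\frac52\lambda^*$. □

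## 4 Hardness of the problem $\mathbf{SIOVMST}_\infty$

In this section we show that Corollary 11 cannot be made exact, or extended much in $k$, under the stated complexity assumptions. We then show that it fails for matroids.

Both reductions for networks have $K=\mu(\boldsymbol w)-1$, in line with the assumption $K<\boldsymbol w(T^0)$ of [19]. They start from a graph $J$ with vertex set $U$, with $p\ge1$ edges and without isolated vertices. Its minimum vertex cover has size $\tau$, where $1\le\tau\le p$.

### 4.1 One forbidden edge

The construction lets clusters play the role of the labels in the minimum label path problem [13].

**Theorem 13** *The problem* (1.1) *is strongly NP-hard even if $k=1$ and all weights lie in $\{0,1,2\}$. Unless P = NP, it has no fully polynomial time approximation scheme on these instances.*

**Proof** Build $H$ as follows.

- Take vertices $z_0,\dots,z_p$ and the vertices of $U$.
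- For the $i$-th edge of $J$ and each of its ends $u$, add a vertex $y_{i,u}$. Join it to $z_{i-1}$ and $z_i$ by edges of weight $2$, and to $u$ by a new path of $2p$ edges of weight $1$.
- Let $g$ be the number of vertices so far. Attach to $z_0$ a new path of $g$ edges of weight $2$, with far end $z$.

The only forbidden edge is $zz_p$, of weight $0$. Then $r=2g-1$, $\lambda_1=1/r$ and $\mathcal T=\{2\}$.

The vectors $\boldsymbol x^T$ are exactly those obtained from $\boldsymbol w$ by lowering a $z$–$z_p$ path $P$ of $H$ to zero. In (2.1), only the intervals $[0,1)$ and $[1,2)$ contribute. The loss is therefore

$$
|P|+(\text{number of 1-clusters met by }P)-1,
$$

where $|P|$ is the number of edges of $P$. Each $u\in U$ lies in its own 1-cluster, together with all vertices $y_{i,u}$. The vertices $z_i$ and those of the attached path are singleton 1-clusters.

**Case 1** $P$ has no edge of weight $1$. Then $P$ visits $z_0,\dots,z_p$ in order and selects one end of each edge of $J$. The selected ends form a vertex cover $C$, and the loss is $(g+2p)+(g+p+|C|)$. The least loss in this case is $2g+3p+\tau$.

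**Case 2** $P$ has an edge of weight $1$. Then $P$ passes through a vertex of $U$ and has at least $4p$ such edges. The loss is at least $2g+4p\ge2g+3p+\tau$.

Hence $L(2)=2g+3p+\tau$, and (2.2) gives

$$
\lambda^*=1+\frac{3p+\tau}{r}.
$$

So $\lambda^*$ determines $\tau$. Since $\lambda^*\le2$, any approximation with ratio less than $1+1/(2r)$ also determines $\tau$. □

### 4.2 More than logarithmically many forbidden edges

We use the PCP theorem with nearly linear proof length of Dinur [9], followed by the linear-size reductions of Papadimitriou and Yannakakis [16] to vertex cover in graphs of bounded degree. Together they give the following statement.

> There are a constant $\gamma>0$ and a polynomial time algorithm that maps a 3-SAT formula with $N$ clauses to a graph $J$ with $p\le N(\log N)^{O(1)}$ edges and an integer $\tau_0\le p$. If the formula is satisfiable, then $\tau\le\tau_0$. Otherwise $\tau\ge\tau_0+\gamma p$.

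Part (b) below only assumes that no fixed power can be saved in the exponent for 3-SAT. We avoid the stronger exponential time hypothesis, in view of the subexponential Steiner tree algorithms reported in [12].

**Theorem 14** *There is a constant $\gamma_0>0$ such that the following holds for every fixed $\varepsilon>0$, even for weights in $\{0,1\}$.*

(a) *It is NP-hard to approximate* (1.1) *within $1+\gamma_0$ when $k\le n^\varepsilon$.*

(b) *If* (1.1) *can be approximated within $1+\gamma_0$ in polynomial time when $k\le(\log_2n)^{1+\varepsilon}$, then 3-SAT with $N$ clauses can be solved in time $2^{O(N^{1-\beta})}$ for some $\beta>0$.*

**Proof** We adapt the usual reduction from vertex cover to Steiner tree [4]. Encoding terminals by forbidden edges follows the idea used for the $l_1$ norm in [3].

Join a root $z_0$ to every $u\in U$. For each edge of $J$, add an *edge-vertex* adjacent to its two ends. This graph has at most $4p$ edges. In a subtree containing $z_0$ and all edge-vertices, the vertices from $U$ form a vertex cover, and every vertex cover arises in this way. So the smallest such subtree has $p+\tau$ edges.

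Attach to $z_0$ a path of $4p$ edges with far end $z$. Replace every edge by a path of $g$ edges of weight $1$, and call the result $H$. The forbidden edges join $z$ to the edge-vertices and have weight $0$. Thus $k=p$, $g\le r\le8pg$, $\lambda_1=1/r$ and $\mathcal T=\{1\}$.

The loss of $\boldsymbol x^T$ is the number of edges in the minimal subtree of $T$ containing $z$ and all edge-vertices. Hence $L(1)=g(5p+\tau)$. Since $L(1)-1\ge5pg>r/2$, formula (2.2) gives

$$
\lambda^*=\frac{g(5p+\tau)-1}{r}.
$$

Let $\lambda_0$ be this expression with $\tau_0$ in place of $\tau$, so that $\lambda_0\le6pg/r$. If the formula is satisfiable, then $\lambda^*\le\lambda_0$. Otherwise $\lambda^*\ge\lambda_0+\gamma pg/r\ge(1+\gamma/6)\lambda_0$. With $\gamma_0=\gamma/7$, an approximation within $1+\gamma_0$ decides satisfiability.

We may assume that $\varepsilon$ is rational. For (a), take $g=p^{\lceil1/\varepsilon\rceil}$. For (b), take $g=2^{\lceil p^{1/(1+\varepsilon)}\rceil}$. Then $k\le(\log_2n)^{1+\varepsilon}$, and the total running time is $2^{O(p^{1/(1+\varepsilon)})}N^{O(1)}$. This is $2^{O(N^{1-\beta})}$ for every positive $\beta<\varepsilon/(1+\varepsilon)$. □

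### 4.3 Matroids

The problem (1.1) makes sense for a matroid of rank $r\ge1$ on $E$, with bases in place of spanning trees and with a spanning set $H$. Both algorithms of Section 3 use the graph structure, and this is unavoidable. The proof hides a circuit in a uniform matroid, a standard device for oracle bounds [14].

**Theorem 15** *For matroids given by an independence oracle,* (1.1) *has a deterministic polynomial time $3$-approximation algorithm. For any fixed $\varepsilon>0$, no deterministic algorithm with polynomially many oracle calls has ratio $3-\varepsilon$, even if $k=1$.*

**Proof** Read "the ends of $f$ are $\theta$-joined under $\boldsymbol x$" as "$f$ is spanned by $\{e\in H\mid x_e\le\theta\}$". Let $T[f]$ be the fundamental circuit of $f$ with $f$ removed. In a minimum basis of $H$, the elements of weight at most $\theta$ span all elements of $H$ of weight at most $\theta$. Using this fact in place of Lemma 1(i), the proofs of Lemma 2, Theorem 3 and Corollary 4 carry over and give ratio $3$.

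For the lower bound, let $H$ consist of $2r$ elements of weight $1$. Let $F=\{f\}$ with $w_f=0$, and let $K=3r/2$, so that $\lambda_1=-1/2$. In the uniform matroid $M_0$ of rank $r$, we have $\mathcal T=\{1\}$ and $L(1)=r$. Hence $\lambda^*=3/2$.

Let $r\ge3$ and $h=\lceil\sqrt r\,\rceil$. For an $h$-element set $S\subseteq H$, let the independent sets of $M_S$ be the sets of size at most $r$ that do not contain $S\cup\{f\}$. This is a truncation of the direct sum of a circuit and a free matroid. Lowering $S$ to zero is a $1$-reduction with loss $h$. So $\lambda^*\le1/2+h/r$ in $M_S$.

A query distinguishes $M_S$ from $M_0$ only if it has at most $r$ elements and contains $S$. For one query, this holds for at most a fraction $\binom rh/\binom{2r}h\le2^{-h}$ of the sets $S$. An algorithm making fewer than $2^h$ queries on $M_0$ therefore returns the same vector on $M_0$ and on some $M_S$. That vector has objective value at least $3/2$. Its ratio on $M_S$ is at least $3/(1+2h/r)$, which tends to $3$. □

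## 5 A computational example

For a prescribed tree, $\lambda^*$ is a convex function of $K$ with at most three linear pieces. The following example shows that both properties fail for a subnetwork. It also shows that prescribing an MST of $H$, which is optimal when no value is required [3], can be a wrong choice.

**Example 1** Let $H$ consist of two internally disjoint paths between vertices $u$ and $v$. The first has edges $e_1,\dots,e_5$ of weight $2$, and the second has edges $e_6,e_7$ of weight $3$. The edge $e_8=uv$ is forbidden and has weight $0$.

Here $r=6$, $\mu(\boldsymbol w)=13$ and $\mathcal T=\{2,3\}$. Lowering the first path to zero gives $L(2)=10$, and lowering the second gives $L(3)=5$. Formula (2.2) yields the following values.

| $K$ | $(-\infty,7]$ | $[7,9]$ | $[9,12]$ | $[12,17]$ | $[17,\infty)$ |
|---|---|---|---|---|---|
| $\lambda^*$ | $(13-K)/6$ | $1$ | $(K-3)/6$ | $3/2$ | $(K-8)/6$ |

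For $K=15$ we take $t=3$. The procedure of Theorem 3 starts from $(3.5,3.5,3.5,3.5,3.5,1.5,1.5,1.5)$, whose MST weight is $17$. It lowers $e_1$ and stops at the optimal solution

$$
\bar{\boldsymbol w}=(1.5,\ 3.5,\ 3.5,\ 3.5,\ 3.5,\ 1.5,\ 1.5,\ 1.5),
$$

with value $3/2$. Prescribing an MST of $H$ under $\boldsymbol w$ would give the value $(15-3)/6=2$.

## 6 Conclusions and further research

The two models of [19] are the extreme cases of one problem, which becomes strongly NP-hard as soon as one edge is forbidden. It has an approximation scheme for $O(\log n)$ forbidden edges, and the exponent of the logarithm is best possible under the assumption on 3-SAT in Theorem 14(b).

We have not determined the best polynomial time ratio for networks with arbitrary $k$. Unless P = NP, it lies between $1+\gamma_0$ and $5/2$. It is also open whether planar networks admit an approximation scheme for all $k$. Finally, the proof of Theorem 3 shifts all weights by the same amount, so the weighted $l_\infty$ norm and bounds on the weights would need a different argument.
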